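# The Interpolation Capacity of Shallow Invariant and Equivariant Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Keriven and Peyré proved that Graph Neural Networks (GNNs) with one hidden layer are universal when their tensor order is unbounded, and asked what remains when it is bounded. We study this question through interpolation: up to what size can every dataset of $n$-node graphs be fitted exactly, whatever its labels? At order $n-1$ there is no limit. We prove that at order $n-\ell$, for every fixed $\ell\ge6$, the answer is $\exp(\Theta(\sqrt n))$, in both the invariant and the equivariant case. The lower bound extends to $2\le\ell\le n^c$, with a polynomial loss in $\ell$ in the exponent.

The main ingredient is a linear independence theorem for graph decks. Any $2^{\sqrt n/(25\ell^2)}$ non-isomorphic graphs have linearly independent $(n-\ell)$-decks, provided that the cards record the degrees and the number of edges of the whole graph. Ordinary reconstruction asks only that two decks be different.

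## 1 Introduction

The expressive power of a GNN is usually measured by the pairs of graphs that it separates. For the one-layer networks of Keriven and Peyré (2019) this is not enough. Their readout is linear, and at bounded order they do not form an algebra, so the Stone–Weierstrass theorem is unavailable. The obstructions are then *linear relations* between the feature vectors of several graphs. A pair that is not separated is only the shortest possible relation.

We determine the length of the shortest relation when the order is close to the number of nodes. For fixed $\ell\ge 6$ it is attained, up to a constant in the exponent, by disjoint unions of cycles. The lower bound explains why: every short relation contains graphs made almost entirely of long paths, possibly hidden behind a dense background, and these paths force many other graphs into the relation.

**Outline and contribution.** Section 2 gives the capacity in the invariant case (Theorem 1) and the independence theorem behind it (Theorem 2), which is our main result. Section 3 treats the equivariant case (Theorem 3). Complete proofs are in the appendices.

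### 1.1 Previous works

**Universality and tensor order.** The equivariant linear layers were described by Maron et al. (2019a). Universality at high order is due to Maron et al. (2019b) and Keriven and Peyré (2019). Deep networks of bounded order are governed by the Weisfeiler–Leman hierarchy (Azizian and Lelarge, 2021; Geerts and Reutter, 2022). For shallow networks, Pacini et al. (2025) show that separation does not determine approximation, and describe the approximable functions by differential equations. That description does not bound the length of a linear relation.

**Reconstruction.** Kelly (1957) conjectured that, for each $\ell$, every large graph is determined by its induced subgraphs on $n-\ell$ nodes; see Kostochka and West (2020). Nýdl (1992) showed that no fixed fraction of the nodes can always be deleted. Spinoza and West (2019) settled graphs of maximum degree two. Mohar asked about regular graphs with $\ell=2$, and Kostochka et al. (2019) proved the cubic case. Reconstruction has been used in GNN theory by Bouritsas et al. (2020) and Cotta et al. (2021). These results concern the separation of two graphs.

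**Borrowed ideas.** Comparing the number of completions of a subgraph with its number of embeddings goes back to Lovász (1972) and Müller (1977). We also use random distinguishing sets (Babai, 1981), the halving argument for null designs (Frankl and Pach, 1983), and Shearer's inequality (Chung et al., 1986). Appendix C adapts Ådlandsvik's (1987) argument on secant varieties.

### 1.2 Notations and definitions

**Graphs.** Graphs are simple, have node set $V=[n]$, and are identified with their adjacency matrices. Logarithms are in base 2.

**Networks.** Fix a continuous non-polynomial $\rho$. A GNN *of order $k$* is a map
$$f(G)=\sum_{s=1}^S H_s\big[\rho(F_s[G]+B_s)\big]+b .$$
Here $F_s$ is linear and equivariant with values in $\mathbb R^{n^{k_s}}$, $k_s\le k$, and $B_s$ is an equivariant bias. The linear map $H_s$ is either invariant with values in $\mathbb R$, or equivariant with values in $\mathbb R^n$. The width $S$ is unrestricted.

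**Capacity.** Let $\mathrm{cap}_{\rm inv}(n,k)$ be the largest $M$, at most the number of isomorphism classes, such that arbitrary real labels on any $M$ non-isomorphic $n$-node graphs are fitted exactly by an invariant GNN of order $k$. Define $\mathrm{cap}_{\rm eq}(n,k)$ in the same way for equivariant GNNs. In that case the label of $G$ is any vector of $\mathbb R^n$ fixed by $\mathrm{Aut}(G)$.

**Decks.** A *$k$-card* of $G$ is an induced subgraph on $k$ nodes, in which each node is labelled by its degree in $G$, together with the number of edges of $G$. The *deck* $\mathcal D_k(G)$ is the vector that counts the $k$-cards of each isomorphism type. For $j\le k$, $\mathcal D_j(G)$ is a linear function of $\mathcal D_k(G)$.

## 2 The case of invariant functions

Throughout, $c=10^{-8}$ and $n_0$ is a large absolute constant. We have not optimized them.

**Theorem 1.** *For $n\ge n_0$ and $2\le \ell\le n^c$,*
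$$\mathrm{cap}_{\rm inv}(n,n-\ell)\ \ge\ \big\lfloor 2^{\sqrt n/(25\ell^2)}\big\rfloor .$$
*For $6\le\ell<n$, we have $\mathrm{cap}_{\rm inv}(n,n-\ell)\le e^{5\sqrt{n/\ell}}$.*

The first step identifies the networks of a given order.

**Lemma 1.** *The invariant GNNs of order $k\le n$ are exactly the linear functions of $\mathcal D_k(G)$.*

A dataset can therefore be fitted with all labels if and only if its decks are linearly independent. One $(n-1)$-card determines the graph, so order $n-1$ fits every dataset. Theorem 1 follows from the next two statements.

**Theorem 2 (Independence of decks).** *Let $n\ge n_0$ and $2\le\ell\le n^c$. If $G_1,\dots,G_M$ are non-isomorphic $n$-node graphs and $M\le2^{\sqrt n/(25\ell^2)}$, then the vectors $\mathcal D_{n-\ell}(G_i)$ are linearly independent.*

**Lemma 2.** *For $6\le\ell<n$, some family of at most $e^{5\sqrt{n/\ell}}$ non-isomorphic $n$-node graphs has linearly dependent $(n-\ell)$-decks.*

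**Corollary 1.** *Let $n,\ell$ be as in Theorem 2.*

*(i) Every invariant function on $n$-node graphs is computed by finitely many GNNs of order $n-\ell$ followed by an MLP.*

*(ii) Any $M\le 2^{\sqrt n/(25\ell^2)}$ non-isomorphic regular graphs of the same degree have linearly independent ordinary (unlabelled) $(n-\ell)$-decks. A regular graph is determined among all graphs by that deck.*

### 2.1 Sketch of proof of Theorem 2

Take a short linear relation, and let $\mathcal F$ be the set of labelled copies of the graphs in it. For any member of $\mathcal F$ and any $\ell$ nodes, the edges at these nodes can be changed to produce a non-isomorphic member, without changing the other degrees. We call this a *switch*.

**Many completions.** The relation gives polynomials of low degree along every direction of an algebraic torus. Such a polynomial must involve almost quadratically many variables. It follows that deleting a suitable set of $a$ nodes leaves at least $n^{1.89a}$ completions in $\mathcal F$ (Lemma 5).

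**Long paths.** So many completions can exist only if the deletion cuts the graph into interchangeable pieces. This forces an extremal member of $\mathcal F$ to consist almost entirely of long paths, once a block-constant background is subtracted (Lemma 10).

**Counting.** A switch on a path either changes the sequence of blocks along it or detaches a cycle. If the first outcome is frequent, $\mathcal F$ contains too many graphs. Otherwise we detach many cycles and merge them into long ones. On these we make about $\sqrt n/\ell^2$ optional switches, spaced so that the choices can be read from the resulting graph.

## 3 The case of equivariant functions

**Theorem 3.** *For $n\ge n_0$ and $2\le\ell\le n^c-5$,*
$$\mathrm{cap}_{\rm eq}(n,n-\ell)\ \ge\ \big\lfloor 2^{\sqrt n/(26(\ell+5)^2)}\big\rfloor .$$
*For $6\le\ell<n$, we have $\mathrm{cap}_{\rm eq}(n,n-\ell)\le e^{5\sqrt{n/\ell}}$.*

An equivariant function is an invariant function of a graph with one marked node. The proof, in Appendix A.2, encodes the mark by four extra nodes and applies Theorem 2.

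## 4 Conclusion

For every fixed $\ell\ge6$, one hidden layer of order $n-\ell$ has capacity $\exp(\Theta(\sqrt n))$. Our results concern simple graphs and orders close to $n$, and they give no useful bound on the width. We leave open the dependence of the exponent on $\ell$, the upper bound for $2\le\ell\le5$, and the extension to weighted graphs and hypergraphs.

## A Proofs

For $T\subset V$, the *$T$-card* of a graph $X$ is its card on $V\setminus T$, with the names of the nodes retained. It determines the number of neighbours in $T$ of each node outside $T$, and the number of edges inside $T$. If $T'\subset T$, the $T'$-card determines the $T$-card.

### A.1 Invariant case

**Proof of Lemma 1.** The entry of $F_s[G]$ at a tuple $\mathbf i$ is a linear form that is invariant under the permutations fixing $\mathbf i$. It is therefore a combination of the entries $G_{i_pi_q}$, the degrees of the $i_p$, and the number of edges. The coefficients depend only on the equality pattern of $\mathbf i$. Hence every network is linear in $\mathcal D_k$.

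Conversely, on tuples of $k$ distinct nodes, $F_s[G]+B_s$ can be any affine function of these quantities. They take finitely many values, and on a finite set the functions $\rho(\text{affine})$ span all functions. Summing over the tuples, we obtain the count of any given card. ∎

**Proof of Lemma 2.** Let $q=\lfloor \ell/2\rfloor\ge3$ and $r=\lfloor n/q\rfloor$. Arrange $q$ layers of $r$ nodes in a circle, and leave the remaining nodes, fewer than $q$, isolated. Join consecutive layers by arbitrary perfect matchings. Going once around defines a permutation of the first layer. Give the graph the sign of this permutation.

Every $\ell$-set $T$ contains two nodes of one layer. Exchanging their neighbours in the next layer is an involution that reverses the sign and preserves the $T$-card. Thus the signed sum of the decks is zero.

The isomorphism classes of these graphs correspond to the cycle types of the permutation, and the cycle type determines the sign. The relation is therefore non-trivial. It involves $p(r)\le e^{\pi\sqrt{2r/3}}\le e^{5\sqrt{n/\ell}}$ classes, where $p$ is the partition function. ∎

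**Proof of Corollary 1.** Distinct classes have distinct decks, and an MLP interpolates on a finite set. This gives (i). For regular graphs of a given degree, the labels and the edge count carry no information. Finally, the ordinary 3-deck determines the sum of the degrees and of their squares, so it recognizes regularity and the degree. ∎

### A.2 Equivariant case

**Proof of Theorem 3.** Summing the outputs of an equivariant GNN gives an invariant one. Applying this to constant label vectors gives the upper bound.

Let $k=n-\ell$. The *rooted deck* of $(G,u)$ counts the $k$-cards containing $u$, with $u$ marked. In the proof of Lemma 1, sum only over the tuples with $i_1=u$. This shows that every linear function of the rooted deck is the output at $u$ of an equivariant GNN. It suffices to show that the at most $nM$ rooted isomorphism classes of a dataset of size $M$ have independent rooted decks.

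Form $G^+$ by adding a node $z$ adjacent to all of $V$, two leaves at $z$, and a leaf at $u$. Then $z$ is the only node of degree $n+2$, and the leaf at $u$ is its only non-neighbour. So $G^+$ determines $(G,u)$.

A $(k-1)$-card of $G^+$ meets $V$ in a set $W$ with $|W\cup\{u\}|\le k$. Hence $\mathcal D_{k-1}(G^+)$ is a linear function of the rooted deck. Now apply Theorem 2 with $n+4$ and $\ell+5$. The factor $n$ is absorbed by changing 25 to 26. ∎

## B Independence of decks: proof of Theorem 2

Suppose that $\sum_{i=1}^M c_i\mathcal D_{n-\ell}(G_i)=0$ with all $c_i\ne0$ and $1\le M\le2^{\sqrt n}$. We show that $\log M>\sqrt n/(25\ell^2)$. All estimates are for $n$ large. Put
$$\lambda=\ell\lceil\log n\rceil\le n^{10^{-7}},\qquad w=\lambda^2,\qquad D=\lambda^{18},\qquad \kappa=\lambda^{20},\qquad\theta=\kappa^4 .$$

Let $\mathcal F$ be the set of graphs on $V$ isomorphic to some $G_i$, and set $\mu(X)=c_i|\mathrm{Aut}(G_i)|$ for $X\cong G_i$. If $|T|\ge\ell$ and $\varphi$ depends only on the $T$-card, then $\sum_\pi\varphi(\pi G)$ is linear in $\mathcal D_{n-\ell}(G)$. Therefore
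$$\sum_{X\in\mathcal F}\mu(X)\varphi(X)=0. \tag{1}$$
In particular, each $X\in\mathcal F$ has a *$T$-switch*: a graph $X'\in\mathcal F$ with the same $T$-card and $\mu(X)\mu(X')<0$. Note that $X'\not\cong X$.

### B.1 Many completions

Call $X\in\mathcal F$ *$T$-isolated* if no other member of $\mathcal F$ agrees with it on all pairs not contained in $T$.

**Lemma 3.** *Let $|T|\ge n^{0.99}$ and let $X$ be $T$-isolated. The members of $\mathcal F$ with the same $T$-card as $X$ have at least $n^{1.95|T|}$ distinct $T\times(V\setminus T)$ submatrices.*

*Proof.* Take a variable $u_r$ for each $r\in\{0,1\}^{V\setminus T}$, and put
$$\Phi=\sum_{X'}\mu(X')\prod_{a\in T}u_{r_a(X')} .$$
The sum is over the members with the given $T$-card, and $r_a$ is the row of $a$ restricted to $V\setminus T$. By isolation and invariance under permutations of $T$, the monomial of $X$ has as coefficient a positive multiple of $\mu(X)$. So $\Phi\neq0$.

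Write $\partial_z=\sum_rz_r\,\partial/\partial u_r$. Call a polynomial *null* if $\partial_z^\ell$ kills it for every $z=(t_0\prod_xt_x^{r(x)})_r$ with $t_0,t_x\in\mathbb C^*$. For such $z$, the product $\prod_{a\in T'}z_{r_a}$ depends only on $\sum_{a\in T'}r_a$, hence only on the $T'$-card. Applying (1) to each $\ell$-set $T'\subset T$ shows that $\Phi$ is null. Its partial derivatives are then null as well.

Let $Z\subset V\setminus T$. The multiset $\{r_a|_Z:a\in T\}$ takes at most $Mn^{|Z|}$ values. Indeed, it is determined by the fixed card, the index $i$, and the restriction to $Z$ of an isomorphism $X'\to G_i$.

Let $\Psi\ne0$ be an iterated partial derivative of $\Phi$ of degree $d\ge|T|/100$. Let $N$ be its number of variables and $q=\lceil\sqrt N\rceil$. We claim that $N\ge n^{1.97}$.

By Lemma 12 in Appendix C, there is a set $U_0$ of variables, whose indices are distinguished by at most $q$ coordinates, such that $\Psi$ has degree at most $2q\ell$ in the other variables. Take a monomial of maximal degree in the other variables, and differentiate by its part in those variables. This gives a null polynomial $\Theta=\sum_\alpha\gamma_\alpha u^\alpha\ne0$ in the variables $U_0$, of degree $e\ge d-2q\ell$. By the previous paragraph, it has at most $Mn^q$ monomials.

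Nullity has two consequences for $\Theta$.

- Each coordinate vector is a limit of vectors $z$ as above, because each $r$ is a vertex of the cube. So all exponents are less than $\ell$.
- Taking $z=\mathbf 1$, all derivatives of order at most $e-\ell$ vanish at $\mathbf 1$. So $\sum_\alpha\gamma_\alpha p(\alpha)=0$ for every polynomial $p$ of degree at most $e-\ell$.

Now repeatedly pick a coordinate that is not constant on the remaining $\alpha$, and keep those with its least frequent value. Each step keeps at most half of them and has an indicator of degree less than $\ell$. Thus a single $\alpha$ is isolated by a polynomial of degree at most $\ell\log(Mn^q)$, and this degree must exceed $e-\ell$. We obtain
$$d\le 2q\ell+\ell+\ell\sqrt n+q\ell\log n,$$
which proves the claim.

We can therefore choose $0.99|T|$ successive derivatives, with at least $n^{1.97}$ choices each time, without reaching zero. Each such sequence lists the first rows of some member with the given card. ∎

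**Lemma 4.** *Let $X\in\mathcal F$ and $|I|\ge n/(4\lambda^6)$. There are $X'\in\mathcal F$, differing from $X$ only inside $I$, a set $I'\subset I$ with $|I'|\ge0.999|I|$, and a graph $J$ on $I'$ of maximum degree at most $\lambda^8$, such that $X'$ is $T$-isolated for every independent set $T$ of $J$.*

*Proof.* Put $m=|I|$, $\Lambda=n^{4000n/m}$ and $\Delta=2000\log\Lambda$. Start with $I'=I$ and the family $\mathcal G$ of members that differ from $X$ only inside $I$. We have $|\mathcal G|\le n^{2n}$. Let $\Omega_a$ be the current set of possible rows of $a$. To *fix* a row of $a$ is to restrict $\mathcal G$ to that row and remove $a$ from $I'$.

While some $|\Omega_a|>\Lambda$, fix its least frequent row. This happens at most $m/2000$ times.

Call a value of the pair $ab$ *rare for $a$* if at most half of the rows in $\Omega_a$ have it. While some row of some $b\in I'$ has values that are rare for at least $\Delta$ nodes $a\in I'\setminus\{b\}$, fix that row. Each step lowers $\sum_{a\in I'}\log|\Omega_a|\le m\log\Lambda$ by at least $\Delta$. So this also happens at most $m/2000$ times.

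Of the two values of $ab$, at least one is rare for $a$. Hence any two remaining graphs differ in a graph of maximum degree less than $2\Delta\le\lambda^8$. Choose $X',X''\in\mathcal G$ at maximal Hamming distance, and let $J$ be their symmetric difference. A member differing from $X'$ only inside an independent set of $J$ would lie in $\mathcal G$ and be further from $X''$. ∎

**Lemma 5.** *Let $X\in\mathcal F$ and $m=|I|\ge n/(2\lambda^6)$. There is $A\subset I$ with $|A|\ge m/200$ such that at least $n^{1.89|A|}$ members of $\mathcal F$ agree with $X$ on all pairs that avoid $A$ and are not contained in $I$.*

*Proof.* Put $a=\lfloor m/(1000\lambda^8)\rfloor$ and $s=\lfloor m/(100a)\rfloor$. Let $A_1,\dots,A_s$ be uniformly random disjoint $a$-subsets of $I$, with union $A$.

Starting from $X_0=X$, define $X_j$ as follows. Apply Lemma 4, by a fixed rule, to $X_{j-1}$ and $I\setminus A_{<j}$, obtaining $X',I',J$. Let $T_j$ be the set of nodes of $A_j\cap I'$ with no $J$-neighbour in $A_j$.

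- If $|T_j|<a/2$, put $X_j=X'$.
- Otherwise choose $X_j$ at random with the same $T_j$-card as $X'$, so that its $T_j\times(V\setminus T_j)$ submatrix is uniform among those given by Lemma 3.

We have $\mathbb E|A_j\setminus T_j|\le0.003a$. So the expected entropy of the choice at step $j$ is at least $1.95\cdot0.994\,a\log n$.

Let $Y_j$ be the $A_j\times(V\setminus A_{>j})$ submatrix of $X_j$. Later steps do not change it. Given $X_{j-1}$ and $A_1,\dots,A_j$, the set $A_{>j}$ is independent of $X_j$ and contains each node with probability at most $0.02$. Shearer's inequality says that an independent random set of coordinates, containing each one with probability at least $p$, retains on average at least a fraction $p$ of the entropy. Writing $A_\bullet=(A_1,\dots,A_s)$, we get
$$H(X_s\mid A_\bullet)\ge\sum_jH(Y_j\mid X_{j-1},A_\bullet)\ge0.98\cdot1.95\cdot0.994\,sa\log n\ge1.89|A|\log n .$$
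Fix a value of $A_\bullet$ for which the entropy is at least this large. Every possible $X_s$ agrees with $X$ on the required pairs. ∎

### B.2 Centres and links

We now define, in a way that is invariant under isomorphism, the sparse graph that remains when the background is subtracted.

Fix a graph $X$. A *centre* is a vector $b\in\{0,1\}^V$. The *exceptions* of $v$ are
$$\mathrm{Ex}_b(v)=\{x\ne v:X_{vx}\ne b(x)\},$$
and $v$ is *near* $b$ if it has at most $\kappa$ of them. A centre is *supported* if there is a set $Y$ of at least $100\kappa$ nodes near it such that no node is an exception for more than two thirds of $Y$.

**Lemma 6.** *Let $b,b_1$ be supported centres.*

*(i) If $v$ is near $b$ and $u$ is near $b_1$, then $b(u)=b_1(v)$. In particular, $u\in\mathrm{Ex}_b(v)$ if and only if $v\in\mathrm{Ex}_{b_1}(u)$.*

*(ii) Suppose that $b\ne b_1$, that $v$ is near both, and that every node of $\mathrm{Ex}_b(v)$ is near some supported centre. Then $\mathrm{Ex}_{b_1}(v)\supsetneq\mathrm{Ex}_b(v)$.*

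*Proof.* (i) Let $Y,Y_1$ be supports of $b,b_1$. By averaging, some $z\in Y_1$ belongs to $\mathrm{Ex}_b(y)\cup\{y\}$ for at most $1/50$ of the $y\in Y$. For every $u$ near $b_1$, at least $9/10$ of the $y\in Y$ then satisfy $y\ne u$ and
$$X_{yu}=b_1(y)=X_{yz}=b(z).$$
Hence $b(u)=b(z)$. So $b$ is constant on the nodes near $b_1$, and this constant is a value of $b_1$ on $Y$. By symmetry, $b_1$ is constant on the nodes near $b$.

(ii) By (i), the two centres agree at every node near a supported centre. In particular they agree on $\mathrm{Ex}_b(v)\cup\{v\}$. A coordinate at which they differ gives a further exception. ∎

For a set $\mathcal B$ of centres, put
$$c_{\mathcal B}(v)=\min\Big(\kappa,\ \min_{b\in\mathcal B}|\mathrm{Ex}_b(v)|\Big),\qquad \mathrm{cost}(\mathcal B)=\theta|\mathcal B|+\sum_vc_{\mathcal B}(v).$$
Let $\mathrm{opt}(X)$ be the least cost. Given an optimal $\mathcal B$, assign each node of cost less than $\kappa$ to a best centre. Each centre receives at least $\kappa^3$ nodes, since otherwise we could drop it. No node is an exception for more than half of them, since otherwise we could flip that coordinate. So the centres of an optimal set are supported.

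We use the following terms.

- A node is *tame* if its cost is less than $\kappa$ for every optimal set.
- A node $v$ is *plain* if every optimal set contains a centre for which $v$ has fewer than $\kappa$ exceptions, all tame. By Lemma 6(ii), this centre $\beta(v)$ is unique and does not depend on the optimal set. It is the *colour* of $v$.
- The *links* of a plain node $v$ join it to the nodes of $L(v)=\mathrm{Ex}_{\beta(v)}(v)$. Among plain nodes this relation is symmetric.
- A plain node is *common* if at least $\theta^2$ plain nodes have its colour, and *abundant* if at least $n^{3/4}$ do.

An $\ell$-set $T$ of plain nodes is *admissible* if the sets $L(a)$, $a\in T$, are disjoint from each other and from $T$, and every node of $T\cup\bigcup_aL(a)$ is common and has at most $D$ links. The nodes of $\bigcup_aL(a)$ are the *stubs*.

**Lemma 7.** *Let $X$ maximize $\mathrm{opt}$ on $\mathcal F$, let $T$ be admissible, and let $X'$ be a $T$-switch. Then $\mathrm{opt}(X')=\mathrm{opt}(X)$, and plain nodes remain plain. Their links change only in that each stub is reassigned to one node of $T$. For a plain node outside $T$, the centre is unchanged outside $T$. Two such nodes have the same colour in $X'$ if and only if they do in $X$.*

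*Proof.* Primes refer to $X'$. Let $K$ consist of $T$ and the stubs, so that $|K|\le\ell(D+1)<\kappa/4$. Take any optimal set $\mathcal B'$ for $X'$, with node costs $c'$. We convert it into a set $\mathcal B$ for $X$.

For $b'\in\mathcal B'$, let $b=b'$ outside $T$. For $a\in T$, let $b(a)$ be the majority value of $b'$ on the set $Y_a$ of plain nodes of $X$ with colour $\beta(a)$.

Let $x\notin T$ be assigned to $b'$. By Lemma 6(i), $x$ belongs to $L(y)$ for at most $\kappa$ plain nodes $y$. So most $y\in Y_a$ satisfy $\beta(a)(x)=X_{xy}=b'(y)$. Hence $b(a)=\beta(a)(x)$, and
$$\mathrm{Ex}_b(x)=\big(\mathrm{Ex}'_{b'}(x)\setminus T\big)\cup\{a\in T:x\in L(a)\}. \tag{2}$$

The conversion thus raises no cost outside $K$, and raises the total on $K$ by at most $\kappa^2$. On the other hand, $\mathrm{cost}(\mathcal B)\ge\mathrm{opt}(X)\ge\mathrm{opt}(X')$. So it saves at most $\kappa^2$ elsewhere. This has three consequences.

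1. The map $b'\mapsto b$ is injective.
2. Some $x\notin K$ assigned to $b'$ has no exception in $T$. Its row on $T$ is $b'|_T$ in $X'$ and $b|_T$ in $X$. Therefore $\sum_Tb=\sum_Tb'$.
3. The colour of every common node belongs to $\mathcal B$. Indeed, by (2), each $b\in\mathcal B$ is supported by its assigned nodes outside $K$. By Lemma 6(ii), adding a missing common colour would save at least $\theta^2-\theta$, giving a cost below $\mathrm{opt}(X)$.

By item 3, $c_{\mathcal B}(v)=|L(v)|$ on $K$.

Suppose that a stub $x$ is assigned to $b'$. By (2) and item 2, its number of neighbours in $T$ differs by one from $\sum_Tb'$. So it has an exception in $T$ in $X'$. It follows from (2) that $c_{\mathcal B}(x)\le c'(x)$ for all $x\notin T$, stubs included.

Let $\sigma\le\ell D$ be the number of stubs. Then
$$\sum_{a\in T}c'(a)+\sum_{x\notin T}\big(c'(x)-c_{\mathcal B}(x)\big)+\big(\mathrm{cost}(\mathcal B)-\mathrm{opt}(X')\big)=\sigma, \tag{3}$$
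and all terms are non-negative. In particular $c'\le D+\ell D<\kappa$ on $K$. Each stub therefore has an exception in $T$, and by Lemma 6(i) it is an exception of that node of $T$. So the first sum in (3) is at least $\sigma$, and the other terms vanish.

We conclude that $\mathrm{opt}(X')=\mathrm{opt}(X)$, that $\mathcal B$ is optimal, that $c'=c_{\mathcal B}$ outside $T$, and that the exception sets of the nodes of $T$ partition the stubs. Since $\mathcal B'$ was arbitrary, tame nodes remain tame, and the nodes of $T$ are plain in $X'$.

Finally, let $v\notin T$ be plain in $X$. Then $c'(v)=|L(v)|$. By (2) and Lemma 6(ii), its assigned centre converts to $\beta(v)$, and its exceptions are as stated. So $v$ remains plain. Item 1 gives the assertion about colours. ∎

Let $\mathcal X\subset\mathcal F$ be the set of graphs that lexicographically maximize
$$\Big(\mathrm{opt}(X),\quad \#\{\text{plain nodes}\},\quad\sum_{v\text{ plain}}\max(0,2-|L(v)|)\Big).$$
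Let $X\in\mathcal X$, and let $T$ be admissible, with either one link at every node or at least two links at every node. By Lemma 7, no coordinate of this triple decreases under a $T$-switch. Hence:

> $(\ast)$ The switch lies in $\mathcal X$ and has the same plain nodes. If every node of $T$ had exactly two links, it still does.

A *closed component* is a set of plain nodes that is connected by links and contains $L(v)$ for each of its members $v$.

**Lemma 8 (Merging).** *Let $X\in\mathcal X$, and let $T$ be an admissible set of nodes of one colour that are non-cut nodes of $\ell$ distinct closed components. These components are not all singletons. If the condition on links preceding $(\ast)$ holds, then a $T$-switch preserves the partition into colours and lowers the number of closed components that are not singletons.*

*Proof.* Let $b$ be the colour. By Lemma 6(i), $T$ is a clique or an independent set. A node $x\notin T$ has all its entries on $T$ equal to $b(x)$, except for exactly one entry if $x$ is a stub. The $T$-card forces the same properties in the switch $X'$. If there are no stubs, then $X'=X$, which is impossible.

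Take $p\notin T$ of colour $b$. In $X'$, the exceptions of $a\in T$ relative to $\beta'(p)$ lie in $T$ or among the stubs. They are tame, so $\beta'(a)=\beta'(p)$. The colours are therefore preserved.

Deleting $T$ from the $\ell$ components leaves $\ell$ non-empty connected pieces. If no node of $T$ receives stubs from two pieces, then $X'$ is obtained from $X$ by permuting $T$, contrary to $X'\not\cong X$. So two pieces are joined. ∎

### B.3 Long paths

Given $R\subset V$, the *type* $t(v)$ of a node $v\notin R$ is its row restricted to $R$.

**Lemma 9.** *Every graph $X$ has a set $R$ with $|R|\le n/\lambda^8$ and a symmetric $\{0,1\}$-valued function $B$ on pairs of types such that the graph*
$$E=\{uv:\ u,v\notin R,\ X_{uv}\ne B(t(u),t(v))\}$$
*has maximum degree at most $D$.*

*Call a type big if it has at least $\theta^2$ nodes. Call a node good if it and its $E$-neighbours have big types, and frequent if it is one of at least $\theta^2$ good nodes of its type. Then every frequent node is common, its links are its $E$-edges, and its colour depends only on its type.*

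*Proof.* By a union bound, some set of at most $n/(2\lambda^8)$ nodes distinguishes any two rows at Hamming distance more than $3\lambda^9$. Let $B$ be the majority value of $X$ on each pair of the resulting classes.

Let $u',v'$ be independent uniform members of the classes of $u,v$. Changing one index at a time gives $\sum_{u,v}\Pr(X_{uv}\neq X_{u'v'})\le6\lambda^9n$. This sum bounds the number of minority entries. So at most $6n/\lambda^9$ nodes have more than $D$ minority entries. Adding them to the distinguishing set gives $R$.

For a type $t$, define the centre $b_t$ to be $t$ on $R$ and $B(t,t(x))$ at each $x\notin R$. For a node of type $t$, the exceptions are its $E$-neighbours.

Let $t$ be big and $\mathcal B$ optimal. Some node of type $t$ has cost at most $D$, since otherwise adding $b_t$ would lower the cost. Then all nodes of type $t$ have cost at most $3D+2$. So nodes of big type are tame.

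Now suppose that $t$ has $\theta^2$ good nodes. The centre $b_t$ is supported, as $E$ has maximum degree at most $D$. If $b_t$ were missing from an optimal set, then by Lemma 6(ii) adding it would save at least $\theta^2-\theta$. So it lies in every optimal set, and the good nodes of type $t$ are plain with colour $b_t$. ∎

**Lemma 10.** *(i) In some $X\in\mathcal X$, all but $8n/\lambda^2$ nodes are covered by disjoint paths of links, each consisting of $w-2$ abundant nodes with exactly two links.*

*(ii) In every $X\in\mathcal X$, all but $8n/\lambda^2$ nodes are abundant.*

*Proof.* Start from any member of $\mathcal X$. Apply Lemma 8 as long as possible to closed components that have at most $\lambda^8$ nodes, all common. The process terminates and preserves the partition into colours. It therefore suffices to prove (i) for the resulting graph $X$.

Take $R$ and $E$ from Lemma 9. Let $F$ consist of a spanning tree of each component of $E$, chosen to maximize the number $\nu$ of leaves. Isolated nodes count as leaves. By Bankevich and Karpov (2012), a connected graph with at least two nodes, of which $s$ have degree other than two, has a spanning tree with at least $(s-2)/4+2$ leaves. Hence at most $4\nu$ nodes have $E$-degree three or more.

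*Roots.* Root the components with more than $\lambda^8$ nodes arbitrarily. Call the others *small*. Root a small component at a node whose type is not big, if there is one. Failing that, use a node that is not frequent. Failing that too, use a leaf of $F$.

Let $Y$ be the set of roots of small components. Each type has at most $2\theta^2$ nodes in $Y$. Indeed, the first two rules contribute fewer than $\theta^2$ by definition. Roots given by the third rule are non-cut nodes of closed components of common nodes. Since merging has stopped, fewer than $\ell$ of them have no link, fewer than $\ell$ have one, and fewer than $\ell$ have two or more.

*A counting inequality.* We shall use two sets $I\subset V\setminus R$. Both span no edge of $F$, consist of nodes with at most one child, and have size $m\ge\max(\nu/2,\ |Y|,\ n/(2\lambda^6))$.

Given such an $I$, take $A$ from Lemma 5. Let $E'$ be obtained from $E$ by deleting $A$ and the edges inside $I$. Let $\Gamma$ be the group of automorphisms of $E'$ that preserve the types and the sets $I\setminus A$ and $Y\setminus A$.

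Each graph counted in Lemma 5 is specified by an index $i$ and an isomorphism $\pi$ onto $G_i$. Record $i$, the restriction of $\pi$ to $R\cup A$, and the sets $\pi(I\setminus A)$ and $\pi(Y\setminus A)$. Two bijections with the same record differ by an element of $\Gamma$. Thus
$$n^{1.89|A|}\le M\,n^{|R|+|A|}(en/m)^{2m}|\Gamma|\le\lambda^{13m}n^{|A|}|\Gamma| .$$

Describe $\gamma\in\Gamma$ by descending the forest $F-A\subset E'$. Once the image of its parent is known, a node has at most $D$ possible images. It has only one if the parent has $E$-degree at most two and is not a root of $F-A$.

The nodes of $E$-degree at least three have at most $4\nu+\nu$ children in total, because $\sum_v\max(0,\#\text{children}(v)-1)\le\nu$. The remaining roots of $F-A$ have at most $2(\nu+|A|)$ children. Together this is at most $16m$ nodes.

Let $\Pi$ be the number of possible restrictions of $\gamma$ to the roots of $F-A$. Then $|\Gamma|\le D^{16m}\Pi$. Since $m\le200|A|$ and $\lambda\le n^{10^{-7}}$,
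$$\Pi\ge n^{0.88|A|}. \tag{4}$$

*There are few leaves.* Suppose that $\nu\ge n/\lambda^6$. Let $I$ consist of the isolated nodes and the leaves that are not roots. Deleting $A$ creates no new root, so
$$\Pi\le(2\theta^2)^m\,n^{n/\lambda^8}\le n^{0.01|A|}.$$
This contradicts (4). Hence $\nu<n/\lambda^6$.

*Most paths have many copies.* Remove from $F$ its roots, its leaves, and the nodes of $E$-degree at least three. At most $6\nu$ nodes are removed, and at most $6\nu$ paths remain. Cut these paths into segments $(x_0,\dots,x_{w+3})$, directed away from the root, and discard the remainders.

A *window* is a directed path of $w$ nodes of $E$-degree two. Call a segment *popular* if at least $n^{0.8}$ windows have the same sequence of types as $(x_3,\dots,x_{w+2})$.

Suppose that at least $n/\lambda^4$ segments are not popular, and let $I$ consist of their nodes $x_1$. The new roots of $F-A$ are the nodes $x_2$ of $|A|$ such segments. A node of $E'$-degree two has $E$-degree two, since the neighbours of $A$ have $E'$-degree at most one. So $\gamma$ maps $(x_3,\dots,x_{w+2})$ to a window with the same types, which leaves at most $2n^{0.8}$ choices for $\gamma(x_2)$. Then
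$$\Pi\le n^\nu(2n^{0.8})^{|A|}\le n^{0.81|A|},$$
again contradicting (4).

It follows that the paths $(x_4,\dots,x_{w+1})$ of the popular segments cover all but $8n/\lambda^2$ nodes. A node occurs at a given position in at most two windows. So each node of these paths is one of at least $n^{0.8}/2$ good nodes of its type. By Lemma 9, it is abundant and its links are its two $E$-edges. ∎

### B.4 Counting graphs

Let $X\in\mathcal X$. There are at most $n^{1/4}$ abundant colours. Reserve a set $P$ containing $\theta^2$ nodes of each. No switch below is made at a node of $P$. These colours therefore remain common, and we name them by their members in $P$.

Fix disjoint *tracks*: paths of links that avoid $P$ and consist of abundant nodes with exactly two links. The *anchors* are the nodes of $P$ and the first two nodes of each track.

A *stretch of spacing $h\ge3$* is a subpath $Q=(v_1,\dots,v_{h\ell})$ of a track that contains no anchor. To *switch $Q$* is to make a switch at the admissible set
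$$T=\{v_2,\ v_{2+h},\ \dots,\ v_{2+(\ell-1)h}\}.$$
By Lemma 7 and $(\ast)$, the nodes of $Q$ then form a path from $v_1$ to $v_{h\ell}$, possibly together with closed cycles. Such a cycle alternates between nodes of $T$ and arcs of $h-1$ nodes. Its length therefore lies in
$$\mathcal S(h)=\{h,2h,\dots,(\ell-1)h\}.$$
We say that the switch *sheds* if it creates a cycle.

Fix disjoint stretches and process them in order along each track. At each stretch, a fixed rule proposes a switch of the current graph, which is either accepted or declined. A sequence of such decisions is a *run*.

**Lemma 11.** *Suppose that two runs first differ at a proposed switch that does not shed. Then no isomorphism between their final graphs fixes the anchors.*

*Proof.* Let the switch take $X_0$ to $X_0'$, with new path $(v'_1,\dots,v'_{h\ell})$. We claim that it changes the sequence of colours along the stretch $Q$.

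Suppose not. Let $\tau$ send $v_i$ to $v_i'$ and fix all other nodes. It preserves links. For $u\in Q$, choose $p(u)\in P$ of the same colour. If $x\notin Q$, Lemma 7 gives
$$\beta'(\tau u)(x)=\beta'(p(u))(x)=\beta(u)(x).$$
If $x\in Q$, Lemma 6(i) and the preceding equality give
$$\beta'(\tau u)(\tau x)=\beta'(\tau u)(p(x))=\beta(u)(p(x))=\beta(u)(x).$$
The row of a plain node is determined by its centre and its links. So $\tau$ is an isomorphism from $X_0$ to $X_0'$, which is impossible. This proves the claim.

Later switches preserve the links of $Q$, and preserve whether a node of $Q$ has a given named colour. The track up to $v_1$ is the same in both runs. An isomorphism fixing the anchors must follow this track and match the next $h\ell$ colours, contradicting the claim. ∎

Up to isomorphisms that fix the anchors, $\mathcal F$ contains at most
$$M\,n^{\#\text{anchors}} \tag{5}$$
graphs.

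**End of the proof.**

*Step 1: shedding many cycles.* Take $X$ from Lemma 10(i), and use as tracks those of its paths that avoid $P$. There are at most $3n/\lambda^2$ anchors, and the tracks hold at least $n/(10\ell)$ disjoint stretches of spacing 3. Consider the runs that accept every shedding switch.

If each such run shed fewer than $n/(20\ell)$ times, each would involve at least $n/(20\ell)$ free decisions. There would then be at least $2^{n/(20\ell)}$ of them. By Lemma 11 and (5),
$$\frac n{20\ell}\le\sqrt n+\frac{3n\log n}{\lambda^2},$$
which is false. So some graph in $\mathcal X$ has at least $n/(20\ell)$ closed cycles. By Lemma 10(ii), at least $n/(40\ell)$ of them consist entirely of abundant nodes.

*Step 2: merging them.* While $\ell$ of these cycles contain nodes of one colour, apply Lemma 8 to them. By $(\ast)$, the resulting components are again cycles, and the colours are preserved. We reach a graph in $\mathcal X$ with at most $\ell n^{1/4}$ such cycles, of total length at least $3n/(40\ell)$.

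Choose $P$ afresh for this graph. Removing $P$ and one node of each cycle leaves at most $n^{0.3}$ paths. Use as tracks those with at least $n^{0.6}$ nodes. Their total length is at least $n/(20\ell)$, and there are at most $3n^{0.3}$ anchors.

*Step 3: encoding independent choices.* Put $s=\lfloor\sqrt n/(20\ell^2)\rfloor$. Choose $h_1,\dots,h_s\in[3,2\ell^2s]$ such that the sets $\mathcal S(h_i)$ are disjoint. This can be done greedily, since each choice excludes at most $(\ell-1)^2$ values.

Stretches with these spacings have length at most $\ell\sqrt n$ each, and total length at most $2\ell^3s^2\le n/(200\ell)$. They fit disjointly into the first halves of the tracks. Consider all $2^s$ runs.

Suppose that two runs first differ at the stretch of spacing $h_i$. If that switch does not shed, Lemma 11 distinguishes the final graphs. If it sheds, they have different numbers of closed cycles with length in $\mathcal S(h_i)$. Indeed, no other stretch sheds such a cycle, and the cycles that carry the tracks always keep at least $n^{0.6}/2$ nodes.

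By (5), $2^s\le M\,n^{3n^{0.3}}$. Therefore
$$\log M\ \ge\ \Big\lfloor\frac{\sqrt n}{20\ell^2}\Big\rfloor-3n^{0.3}\log n\ >\ \frac{\sqrt n}{25\ell^2}.$$
This proves Theorem 2. ∎

## C Additional technical lemma

**Lemma 12.** *Let $U\subset\{0,1\}^W$ have $N\ge1$ elements, and put $q=\lceil\sqrt N\rceil$. Let*
$$\mathbb T=\Big\{\big(t_0\textstyle\prod_xt_x^{r(x)}\big)_{r\in U}:\ t_0,t_x\in\mathbb C^*\Big\}.$$
*Suppose that $\Psi\in\mathbb C[u_r:r\in U]$ satisfies $\partial_z^\ell\Psi=0$ for all $z\in\mathbb T$. Then there is a set $U_0\subset U$, whose elements are distinguished by at most $q$ coordinates, such that $\Psi$ has total degree at most $2q\ell$ in the variables indexed by $U\setminus U_0$.*

*Proof.* Products of vectors are taken coordinatewise, and "generic" means outside a proper Zariski-closed set. The set $\mathbb T$ is an irreducible algebraic group. Its tangent space at $z$ is $z\mathcal L$, where $\mathcal L\subset\mathbb C^U$ is the space of affine functions on $U$.

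For $\mathbf z=(z_1,\dots,z_j)\in\mathbb T^j$ and $z\in\mathbb T$, put
$$\mathcal W(\mathbf z)=\sum_iz_i\mathcal L,\qquad \mathcal K(\mathbf z;z)=\{g\in\mathcal L:zg\in\mathcal W(\mathbf z)\}.$$
Let $\delta_{j+1}$ be the generic codimension of $\mathcal K(\mathbf z;z)$ in $\mathcal L$. This is the increase in $\dim\mathcal W$ when $z$ is appended to $\mathbf z$. The $\delta_j$ are non-increasing and sum to at most $N$. So $\delta_{q+1}\le q$, and $\delta_{j+1}=\delta_{j+2}\le q$ for some $j\in[q,2q]$. Fix this $j$.

Appending a generic element to $\mathbf z$ enlarges $\mathcal K(\mathbf z;z)$ without changing its dimension, and so leaves it unchanged. Exchanging the entries of $\mathbf z$ one at a time shows that $\mathcal K(\mathbf z;z)$ is generically independent of $\mathbf z$. Moreover $\mathcal K(y\mathbf z;yz)=\mathcal K(\mathbf z;z)$ for $y\in\mathbb T$. Hence it is generically one fixed space $\mathcal K$.

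Let $U_0$ be the common zero set of $\mathcal K$. The affine functions on $U_0$ form a space of dimension at most $q$. So at most $q$ coordinates distinguish the elements of $U_0$.

Distinct monomials in the $t_x$ are linearly independent, so every dense subset of $\mathbb T$ spans $\mathbb C^U$. For generic $\mathbf z$, the space $\mathcal W(\mathbf z)$ contains $z\mathcal K$ for a dense set of $z$. It therefore contains $\mathbb C^{U\setminus U_0}$.

Let $\Sigma$ be the Zariski closure of $\{z_1+\dots+z_j:z_i\in\mathbb T\}$. It is irreducible, contains $0$, and has the generic dimension of $\mathcal W(\mathbf z)$. By the previous paragraph, the closure $\Sigma_0$ of its projection to $\mathbb C^{U_0}$ has dimension $\dim\Sigma-|U\setminus U_0|$. Hence $\Sigma=\Sigma_0\times\mathbb C^{U\setminus U_0}$, and $\Sigma$ contains $\mathbb C^{U\setminus U_0}$.

The operators $\partial_{z_i}$ commute, so $\partial_y^{\,j(\ell-1)+1}\Psi=0$ for $y=z_1+\dots+z_j$. This is a closed condition on $y$. It therefore holds on $\Sigma$, and in particular for every $y\in\mathbb C^{U\setminus U_0}$. This gives the degree bound. ∎
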